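# Fixed Triage Guidelines under a Hard Capacity Constraint: Minimax Regret when Patients Can Leave in Every Period

Claude

*Autonomous unpublished manuscript*

**Abstract.** A triage guideline ranks patients by their own health and is published before the size of the shortage is known. We ask how many lives this format costs. We study $B$ ventilators over $T$ periods, with Poisson arrivals and irrevocable exclusion. Patients evolve independently according to a common Markov chain, in which a ventilated patient dies or recovers in each period with probability at least $\delta$. For every demand curve with $k$ monotone pieces, ranking patients by a single-patient Gittins index loses $O(kB+T\sqrt B)$ expected lives against a planner who knows all future arrivals. The constant depends only on $\delta$. For fixed $\delta\le 1/2$, large $B$ and $T\ge 2k$, no online policy has a better worst-case order, and allowing only $K$ priority classes adds a term of order $TB/K$. For guidelines given by decision trees, we bound the additional loss by the error with which the trees fit the index. The proofs rest on a contraction property shared by all priority rules. It also implies that replaying $n$ independent unrationed records evaluates all tree guidelines of a given size to within $\tilde O(n^{-1/2})$ per patient, simultaneously for all capacities and demand curves.

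**Keywords:** triage guidelines, weakly coupled Markov decision processes, Gittins index, decision trees, loss systems.

## 1. Introduction

When ventilators run short, a hospital following a triage guideline assigns each patient a priority and treats those with the highest priorities. Priorities are revised as health changes, and a ventilator may be withdrawn in favor of someone else. The priority does not depend on the other patients, on the number of ventilators, or on a forecast of the epidemic. This is what allows a guideline to be debated and published in advance.

An optimal allocation has no reason to take this form. It solves a Markov decision process (MDP) whose state describes every patient in the hospital, and it depends on future demand. Grand-Clément, Goh, Chan, Goyal and Chuang (2021) avoid this problem in three steps. They replace the capacity constraint by calibrated rewards in a single-patient MDP. They fit decision trees to policies for that MDP. They then evaluate the trees in a simulated hospital by resampling 807 records of patients who were never rationed. They leave open the question of bounding the suboptimality of their trees.

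Each step raises a more basic question. Does a guideline in a full hospital behave like a single-patient policy? Can a fixed guideline compete with the best dynamic allocation? Can a replay of old records be trusted when patients compete for the same machines? All three involve the same feedback. A low-priority patient who is admitted during a lull may be upgraded and later displace a better candidate. That displacement creates a vacancy at a different time, and so on.

We show that this feedback does not amplify, and we answer the three questions. Throughout, time is discrete, arrivals are Poisson, patients are independent with a common law, and exclusion is final. We also assume that a ventilated patient leaves in each period with probability at least $\delta>0$. The results are as follows.

- *Every guideline decouples.* For every priority rule and demand curve, the hospital can be compared with a system in which each patient faces deterministic cutoffs. In every period, the two differ by $O(\sqrt B/\delta)$ patients in expectation (Theorem 1).

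- *A fixed guideline attains the minimax rate.* Ranking by the Gittins index has regret at most $13kB/\delta^3+6T\sqrt B/\delta^2$ on every demand curve with $k$ monotone pieces (Theorem 2). The benchmark knows all future arrivals. The bound does not involve the number of health states or the height of the surge. For fixed $\delta\le1/2$, large $B$ and $T\ge2k$, no online policy improves its order (Theorem 3).

- *The price of interpretability.* In the same range, the minimax regret of guidelines with $K$ priority classes has order $kB+T\sqrt B+TB/K$. For any tree guideline, the additional loss is controlled by its absolute error in fitting the index. This gives a tree-fitting algorithm with a guarantee against the unconstrained multi-patient optimum.

- *Retrospective evaluation is valid.* Replaying $n$ independent unrationed records has error $\tilde O(\delta^{-3}\sqrt{rM/n})$ per arriving patient. This holds uniformly over guidelines with $r$ trees of $M$ leaves, over capacities, and over demand curves of any length (Theorem 4).

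**Outline.** Section 2 presents the model. Section 3 defines guidelines and gives their structural properties, the regret bounds and the algorithm. Section 4 treats retrospective evaluation, and Section 5 concludes. The proofs are in the appendices.

### 1.1. Related literature

**Triage and intensive care.** Chan et al. (2012) give guarantees for an index rule for demand-driven discharges, with fixed patient types. Ouyang et al. (2020) let health evolve between two stages, characterize optimal policies under certain conditions, and propose heuristics for more general settings. D'Aeth et al. (2023) plan hospital care with a fluid relaxation of a weakly coupled dynamic program, given projected demand. Anderson et al. (2023) compare ventilator guidelines by simulation. Ciocan and Mišić (2022) study tree policies for a single stopping problem.

**Index policies for weakly coupled MDPs.** The index we use is that of Gittins (1979), and pricing the shared constraint goes back to Whittle (1988); see also Adelman and Mersereau (2008). Weber and Weiss (1990) prove asymptotic optimality of index policies when the fluid dynamics have a global attractor, and show that optimality can fail otherwise. Verloop (2016) extends this to arriving and departing bandits, again under an attractor hypothesis. Hong et al. (2023) remove the hypothesis by steering the real system toward a simulated unconstrained one, which is no longer a priority rule. We also compare with an unconstrained system, but only in the analysis. Farias and Madan (2011) obtain a constant-factor guarantee for bandits with irrevocable removal and no arrivals.

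The closest result is that of Gocmen et al. (2025). They prove square-root regret bounds, independent of the state space, for index rules in a queue with evolving holding costs and stationary arrivals. Their capacity limits how many jobs are *removed*, an operation that preserves inclusion between sets of jobs. Our capacity limits how many patients are *retained*, which does not. We also allow unknown time-varying demand and prove matching lower bounds.

**Priority rules and cutoffs.** The deterministic step in our coupling is related to the inclusion property of stack algorithms in caching (Mattson et al. 1970). Replacing a capacity by a deterministic cutoff is familiar from caching (Che et al. 2002) and large matching markets (Azevedo and Leshno 2016). Our bound on the informed planner uses the telescoping argument behind information relaxations (Brown et al. 2010).

## 2. Model of sequential decisions

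### 2.1. Evolution of patient health

A patient arrives in a random state from a countable set $\mathbb S$. If she is ventilated for one period in state $s$, she earns a benefit $y\in[0,1]$ and then either leaves or moves to a new state. This outcome follows a discrete law that depends only on $s$. The state contains her whole observed history, so the Markov property is no restriction. A patient in her $j$-th period has *age* $j$.

Her *record* $\omega=(L;s_1,y_1,\dots,s_L,y_L)$ is what would be observed if she were never excluded. Records are independent with a common law $\mu$.

**Assumption 1.** In every state, a ventilated patient leaves at the end of the period with probability at least $\delta>0$.

For ventilators, leaving means death or safe extubation. We take $y_j=1$ if $j=L$ and the patient survives, and $y_j=0$ otherwise. In Grand-Clément et al. (2021), an excluded patient dies with a fixed probability and otherwise has her recorded outcome. Differences in expected deaths are then differences in expected benefit multiplied by that probability.

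### 2.2. Capacity constraint and demand

There are $B\ge1$ ventilators, all free at the start. In period $t\in\{1,\dots,T\}$, a Poisson number of patients with mean $\lambda_t$ arrives, independently of everything else. We write $\Lambda=\sum_t\lambda_t$.

The *pool* in period $t$ consists of the new arrivals and the patients ventilated in period $t-1$ who have not left. At most $B$ members of the pool are ventilated. The others are excluded and do not return.

The demand curve $(\lambda_t)$ has *$k$ monotone pieces* if $\{1,\dots,T\}$ can be divided into at most $k$ intervals on each of which it is monotone. A single epidemic wave has $k=2$. We assume nothing about its height or speed.

### 2.3. Objective function and benchmark

Let $J(\pi)$ be the expected total benefit of a policy $\pi$ in periods $1,\dots,T$. An *online policy* knows $\mu,B,T,k$ and everything observed so far, and may randomize. It is not told the demand curve.

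A *planner* knows, in addition, the demand curve and the arrival time and initial state of every future patient. Neither can foresee health transitions. We write $\mathrm{OPT}$ for the best value of a planner. The *regret* of $\pi$ is $\mathrm{OPT}-J(\pi)$.

## 3. Interpretable guidelines

### 3.1. Guidelines and tree guidelines

**Definition 1 (Guideline).** A guideline is a map $g:\mathbb S\to[0,1]$, and $g(s)$ is the *priority* of state $s$. Each patient draws a lottery number $U$ uniformly from $[0,1]$ on arrival. Her *rank* is $(g(s),U)$, ordered lexicographically. In each period, the $B$ highest-ranked members of the pool are ventilated, or all members if there are fewer. The guideline has *$K$ classes* if $g$ takes at most $K$ values.

A guideline thus excludes nobody while a ventilator is free.

**Definition 2 (Tree guideline).** Suppose that each state has $p$ real features. A tree guideline in $\mathcal G(r,M)$ has at most $r$ assessment ages $1=j_1<j_2<\cdots$. At each of them, it applies a decision tree with univariate splits and at most $M$ leaves. The priority is a function of the patient's age and of the leaf reached at her latest assessment.

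### 3.2. Structural properties of guidelines

It is convenient to fill idle ventilators with *dummies*. In each period we add to the pool an infinite ordered list of new dummies. They have priority $0$, rank below every patient, earn nothing, and leave after one period. The set $R_t$ ventilated under a guideline then has exactly $B$ members. The set $R_0$ consists of dummies.

We compare the hospital with a second system that has the same arrivals, records, ranks and dummies. In each period, it keeps a finite top segment $F_t$ of its own pool, chosen without knowledge of future transitions. Put
$$u_t=|R_t\setminus F_t|,\qquad v_t=|F_t\setminus R_t|,\qquad m_t=\min(u_t,v_t).$$
Since $u_t-v_t=B-|F_t|$, the number $m_t$ measures the disagreement that is not explained by the sizes of the two sets.

**Proposition 1 (Contraction).** *Under Assumption 1, for every guideline,*
$$\mathbb E\,m_t\le\Big(1-\frac\delta2\Big)\mathbb E\,m_{t-1}+\frac14+\mathbb E\,\big||F_t|-|F_{t-1}|\big|.$$

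In any period, one of the two systems has the stricter cutoff. That system keeps nobody whom the other has just excluded. New disagreements can therefore appear on one side only, where they are limited by the sizes of the sets. Meanwhile, departures remove disagreements on both sides.

In a *cutoff system*, a patient is ventilated until she leaves or until the first period $t$ in which her rank is at most $c_t$. We allow $c_t=-\infty$. There is no capacity constraint, so patients do not interact.

**Theorem 1 (Decoupling).** *Suppose Assumption 1 holds, and let $g$ be any guideline.*

1. *For every demand curve there are deterministic cutoffs $c_1,\dots,c_T$ with the following property. In every period, the expected number of patients ventilated in the hospital but not in the cutoff system is at most $6\sqrt B/\delta$, and vice versa. The values of the two systems differ by at most $6T\sqrt B/\delta$.*

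2. *Suppose $\lambda_t=\lambda$ for all $t$, and $\lambda\,\mathbb E L>B$. There is a constant cutoff under which a single patient uses $B/\lambda$ periods in expectation. If $\rho$ is her expected benefit under that cutoff, then*
$$|J(g)-T\lambda\rho|\le \frac{4B}{\delta}+\frac{6T\sqrt B}{\delta}.$$

The proofs are in Appendix A. For a tree guideline, the single-patient rule in part 2 is a lottery between two tree policies. One maintains the patients of the marginal class and the other excludes them. The single-patient reduction therefore holds for every guideline, including those that are suboptimal because they must be interpretable.

### 3.3. A guarantee against the optimal unconstrained policy

Suppose that a single patient pays a price $\theta\in[0,1]$ for each period of ventilation. Let $A(s,\theta)$ be her largest expected net benefit from state $s$, if she is ventilated now and may be excluded at any later time.

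Each stopping rule contributes an affine function of $\theta$ with slope in $[-1/\delta,-1]$. Hence $A(s,\cdot)$ is strictly decreasing and $(1/\delta)$-Lipschitz, with $A(s,0)\ge0\ge A(s,1)$. Its unique zero $I(s)\in[0,1]$ is the *Gittins index*. It is the best achievable ratio of expected benefit to expected ventilator time, and it does not depend on capacity or demand.

For a guideline $g$, define its fitting error on unrationed records:
$$\operatorname{err}(g)=\mathbb E_\mu\sum_{j=1}^{L}\big|g(s_j)-I(s_j)\big|.$$

**Theorem 2 (Regret of a fixed guideline).** *Suppose Assumption 1 holds and the demand curve has $k$ monotone pieces. Every guideline $g$ satisfies*
$$\mathrm{OPT}-J(g)\le\frac{13\,kB}{\delta^3}+\frac{6\,T\sqrt B}{\delta^2}+\frac{\Lambda\operatorname{err}(g)}{\delta}.\tag{1}$$
*The last term vanishes for $g=I$. For the $K$-class guideline $g=\max(1,\lceil KI\rceil)/K$, it can be replaced by $TB/(\delta K)$.*

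The proof is in Appendix B. For fixed $\delta$, the index guideline loses $O(k/T+1/\sqrt B)$ per available ventilator-period. Apart from random fluctuations, an epidemic wave costs $O(B)$ lives, however long or high it is.

The main difficulty is to make the bound independent of the height of the wave. We do not track the moving cutoff of the hospital. Instead, we write the regret as an integral over priority levels and compare the hospital with a separate cutoff system for each level. When arrivals above a level are enough to fill the hospital in one period, few mistakes are made at that level. Otherwise their rate is at most $B$, so it varies by at most $B$ on a monotone piece, and Proposition 1 applies.

**Example 1 (Assumption 1 cannot be dropped).** Let every patient need exactly two periods, with a final benefit of $1$ or $3/4$ that is known on arrival. The two types arrive at constant rates $B/2$ and $2B$. The index is half the final benefit at age 1 and the full benefit at age 2, so nobody is displaced.

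Fix an even $T$ and let $B\to\infty$. With probability tending to one, the index guideline fills the hospital in odd periods and admits nobody in even periods. It earns $7BT/16+o(B)$. Admitting up to $B/2$ patients of the first type in every period earns $B(T-1)/2+o(B)$. The regret is thus at least $B(T-8)/16-o(B)$, although $k=1$ and stays are bounded.

### 3.4. Matching lower bounds

Define the minimax regret
$$\mathrm{Reg}=\sup_{\mu}\ \inf_{\pi}\ \sup_{(\lambda_t)}\ \big(\mathrm{OPT}-J(\pi)\big).$$
Here $\mu$ ranges over models satisfying Assumption 1, $\pi$ over online policies, and $(\lambda_t)$ over curves with $k$ monotone pieces. Define $\mathrm{Reg}_K$ in the same way, with $\pi$ restricted to guidelines with $K$ classes.

**Theorem 3 (Minimax rates).** *There are absolute constants $c>0$ and $B_0$ such that, for $\delta\le1/2$, $B\ge B_0$ and $T\ge2k$,*
$$\mathrm{Reg}\ge c\big(kB+T\sqrt B\big),\qquad \mathrm{Reg}_K\ge c\big(kB+T\sqrt B+TB/K\big).$$
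*By Theorem 2, both bounds are tight up to a factor that depends only on $\delta$.*

The proof is in Appendix C. Observing the whole hospital, learning the demand and reoptimizing can therefore improve the worst case by at most a factor depending on $\delta$. About $\sqrt B$ priority classes suffice for the optimal rate. The lower bound $TB/K$ uses very high arrival rates, and fewer classes may suffice when demand is bounded.

### 3.5. An algorithm to compute tree guidelines

Suppose that $\mathbb S$ is finite and that stays last at most $H$ periods. The error $\operatorname{err}(g)$ is then a sum of $H$ separate regression losses.

**Algorithm 1.**
1. Compute $I(s)$ for every state, using backward induction for $A(s,\theta)$ and bisection in $\theta$.
2. For each age $j\le H$, fit a regression tree with values in $[0,1]$ to the points $(s,I(s))$. Use the absolute loss and the weights $\mu(L\ge j,\ s_j=s)$.
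3. Use the value of the $j$-th tree as the priority at age $j$.

By Theorem 2, the output satisfies (1), with $\operatorname{err}(g)$ equal to the sum of the $H$ fitting losses. This holds whether the trees are fitted exactly or heuristically. Because the weights come from unrationed records, they do not depend on the other trees. We do not claim that the output is the best tree guideline of its size.

## 4. Evaluating guidelines on retrospective data

Suppose that we have $n$ independent records from $\mu$, with empirical law $\hat\mu$. The *replay value* $\hat J(g)$ is the expected benefit of $g$ when each arrival receives a record drawn from $\hat\mu$ and a fresh lottery number. A bootstrap simulation of the hospital estimates this quantity.

Standard generalization bounds do not apply directly, because the total benefit is not a sum of independent terms. Moreover, $\hat\mu$ may be far from $\mu$ in total variation, and it need not satisfy Assumption 1.

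**Theorem 4 (Validity of replay).** *Suppose that $\mu$ satisfies Assumption 1. Let $\alpha\in(0,1)$ and $\beta=\log\big(2np/(\alpha\delta)\big)$. There is an absolute constant $C$ such that, with probability at least $1-\alpha$,*
$$\big|\hat J(g)-J(g)\big|\le C\,\Lambda\,\frac{\beta^{5/2}}{\delta^3}\sqrt{\frac{rM}{n}}$$
*simultaneously for all $g\in\mathcal G(r,M)$, all $B$, all $T$ and all demand curves.*

The proof is in Appendix D. A patient affects the others only through the time at which she releases her ventilator. Delaying that release by one period changes at most one ventilator holder in each later period, and the change dies out.

The same records can therefore be used to select a guideline and to evaluate it. A maximizer of $\hat J$ over $\mathcal G(r,M)$, including its reassessment times, is within twice this bound of the best member of the class. The exponent of $n$ cannot be improved, since with one-period stays and ample capacity the task is to estimate a mean.

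## 5. Conclusion

When exclusion is final and patients can leave in every period, disagreements between two systems that follow the same priority rule die out. In our model, this justifies designing guidelines from a single-patient MDP and evaluating them on unrationed records. It also shows that a ranking fixed before the surge attains the best worst-case order of regret.

**Limitations.** We have not optimized the powers of $1/\delta$. The bounds weaken as periods become shorter, and they give no useful numerical certificate for a few hundred ventilators or records. The patient law is fixed over time, and the index must be computed for the disease at hand. The objective counts expected lives saved and does not address fairness. The sharp dependence on $\delta$, and the corresponding results in continuous time, remain open.

## Appendix A. Proofs for Section 3.2

We use two elementary facts. First, if $X$ is Poisson with mean $\nu$, then $\mathbb E|X-\nu|\le\sqrt\nu$. By stochastic monotonicity in $\nu$,
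$$\mathbb E(B-X)^+\le(B-\nu)^++\sqrt B,\qquad\text{and}\qquad \mathbb E(X-B)^+\le\sqrt B\ \text{ if }\nu\le B.\tag{2}$$

Second, let $q_j$ be the probability that a single patient is ventilated at age $j$ under some stopping rule, and let $\ell=\sum_jq_j$. Assumption 1 gives $q_{j+i}\le(1-\delta)^iq_j$. Hence
$$\ell\le q_1/\delta,\qquad \sum_{j>i}q_j\le(1-\delta)^i\ell.\tag{3}$$

**Lemma 1.** *Let $P$ and $P'$ be subsets of a totally ordered set, with top segments $R\subseteq P$ and $F\subseteq P'$. Then $R\setminus F\subseteq P\setminus P'$ or $F\setminus R\subseteq P'\setminus P$.*

*Proof.* Otherwise there are $a\in(R\setminus F)\cap P'$ and $b\in(F\setminus R)\cap P$. Since $R$ is a top segment of $P$, we have $a>b$. Since $F$ is a top segment of $P'$, we have $b>a$. This is a contradiction. ∎

**Proof of Proposition 1.** Let $e_t=B-|F_t|$, so that
$$u_t=m_t+e_t^+,\qquad v_t=m_t+e_t^-.\tag{4}$$
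Let $\xi$ and $\eta$ be the numbers of members of $R_{t-1}\setminus F_{t-1}$ and of $F_{t-1}\setminus R_{t-1}$ who leave at the end of period $t-1$. The two pools in period $t$ satisfy
$$|P\setminus P'|=u_{t-1}-\xi,\qquad |P'\setminus P|=v_{t-1}-\eta.$$
Because exclusion is final, a patient in both pools has the same age and rank in both. By Lemma 1, $u_t\le u_{t-1}-\xi$ or $v_t\le v_{t-1}-\eta$. In either case, (4) gives
$$m_t\le m_{t-1}-\min(\xi,\eta)+|e_t-e_{t-1}|.$$

Condition on the history through the decisions of period $t-1$, and write $m=m_{t-1}$. The variables $\xi$ and $\eta$ are independent, and each stochastically dominates a binomial variable with parameters $(m,\delta)$. For two independent such binomials $X$ and $X'$,
$$\mathbb E\min(X,X')=\delta m-\tfrac12\mathbb E|X-X'|\ge\delta m-\sqrt{\delta m/2}\ge\frac{\delta m}2-\frac14.$$
The last step uses $\sqrt z\le z+1/4$. Taking expectations proves the claim. ∎

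If $m_{t_0-1}=0$, summing the recursion gives
$$\sum_{t=t_0}^{t_1}\mathbb E\,m_t\le\frac2\delta\sum_{t=t_0}^{t_1}\Big(\frac14+\mathbb E|e_t-e_{t-1}|\Big).\tag{5}$$

**Proof of Theorem 1.** *Part 1.* We choose the cutoffs in order. Given $c_1,\dots,c_{t-1}$, the ranks of the patients in the pool of the cutoff system in period $t$ form a Poisson process. Call its finite mean measure $\sigma$.

If the mass of $\sigma$ exceeds $B$, there is a priority $\theta$ with $\sigma(g>\theta)\le B\le\sigma(g\ge\theta)$. The map $z\mapsto\sigma(g=\theta,\ U>z)$ is continuous. We can thus choose $c_t=(\theta,z)$ with mass exactly $B$ above it. Then $|F_t|$ is Poisson with mean $B$.

If the mass is at most $B$, set $c_t=-\infty$. Whenever fewer than $B$ patients are present, add dummies to $F_t$ up to size $B$.

In both cases $F_t$ is a top segment, and $\mathbb E|e_t|\le\sqrt B$. Take $F_0=R_0$. Proposition 1 gives $\mathbb E\,m_t\le(2/\delta)(2\sqrt B+1/4)$ for all $t$. Therefore
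$$\mathbb E\max(u_t,v_t)=\mathbb E\,m_t+\mathbb E|e_t|\le6\sqrt B/\delta.$$
The benefits of the two systems in period $t$ differ by at most $\max(u_t,v_t)$.

*Part 2.* Apply the same choice of cutoff to the measure
$$\lambda\sum_j\mathbb P\Big(L\ge j,\ \big(\min_{i\le j}g(s_i),\,U\big)\in\cdot\Big),$$
whose mass is $\lambda\,\mathbb EL>B$. This gives a constant cutoff with $\lambda\sum_jq_j=B$.

Take $F_0=\emptyset$, so that $m_0=0$. The size $|F_t|$ is Poisson with mean $\nu_t=\lambda\sum_{j\le t}q_j$. This mean is nondecreasing, and $0\le B-\nu_t\le B(1-\delta)^t$ by (3). Hence
$$\sum_{t=1}^T\mathbb E|e_t-e_{t-1}|\le B+2T\sqrt B,\qquad\sum_{t=1}^T\mathbb E|e_t|\le B/\delta+T\sqrt B.$$
By (5), $\sum_t\mathbb E\max(u_t,v_t)\le3B/\delta+6T\sqrt B/\delta$. Finally, the expected benefit of the cutoff system in period $t$ differs from $\lambda\rho$ by at most $B-\nu_t$. These differences sum to at most $B/\delta$. ∎

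## Appendix B. Proof of Theorem 2

### B.1. Mistakes at a fixed priority level

Fix the guideline $g$. For $\theta\in[0,1]$, let
$$q_j(\theta)=\mu\big(L\ge j,\ g(s_i)>\theta\text{ for all }i\le j\big),\qquad\ell(\theta)=\sum_jq_j(\theta).$$
Define the number $Z_t(\theta)$ of mistakes at level $\theta$ in period $t$ as follows.

- If $\lambda_t\ell(\theta)>B$, it is the number of members of $R_t$, including dummies, with priority at most $\theta$.
- If $\lambda_t\ell(\theta)\le B$, it is the number of patients excluded in period $t$ with priority above $\theta$.

**Lemma 2.** *For every $\theta\in[0,1]$,*
$$\sum_{t=1}^T\mathbb E\,Z_t(\theta)\le\frac{11\,kB}{\delta^2}+\frac{6\,T\sqrt B}\delta.$$

*Proof.* We omit $\theta$ from the notation. Since $q_1\le\ell$, each monotone piece splits into at most three intervals, on which respectively
$$\text{(a) }\lambda_tq_1>B,\qquad\text{(b) }\lambda_tq_1\le B<\lambda_t\ell,\qquad\text{(c) }\lambda_t\ell\le B.$$
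Consider one such interval $\{t_0,\dots,t_1\}$, of length $T'$. Sums over $t$ below run over this interval.

*Case (a).* Let $X$ be the number of arrivals in period $t$ with priority above $\theta$. It is Poisson with mean greater than $B$, and $Z_t\le(B-X)^+$. By (2), $\sum_t\mathbb E\,Z_t\le T'\sqrt B$.

*A comparison system for cases (b) and (c).* Start from $F_{t_0-1}=\emptyset$, so that $m_{t_0-1}=0$. In each period, let this system keep exactly the members of its pool with priority above $\theta$. Set $\tilde\lambda_t=\lambda_t$ on the interval and $\tilde\lambda_t=0$ before it. Then $N_t=|F_t|$ is Poisson with mean
$$\nu_t=\sum_{j\ge1}\tilde\lambda_{t-j+1}q_j.$$

Let $\bar\lambda$ be the largest rate on the interval. In both cases $\bar\lambda q_1\le B$. By monotonicity, the total variation of $\tilde\lambda$ up to time $t_1$ is at most $2\bar\lambda$. Using (3),
$$\sum_t|\nu_t-\nu_{t-1}|\le2\bar\lambda\ell\le2B/\delta.$$

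The increment $N_t-N_{t-1}$ is the number of entries into $F$ minus the number of exits from it. These are independent Poisson variables, with means $\lambda_tq_1\le B$ and $\sum_j\tilde\lambda_{t-j}(q_j-q_{j+1})\le B$. The increment thus has variance at most $2B$. Together with (5), this gives
$$\sum_t\mathbb E|N_t-N_{t-1}|\le V,\qquad\sum_t\mathbb E\,m_t\le\frac{2V}\delta,\qquad\text{where }V=\frac{2B}\delta+\frac53T'\sqrt B.\tag{6}$$
Here we used $\sqrt{2B}+1/4\le\frac53\sqrt B$.

*Case (b).* Members of $R_t$ with priority at most $\theta$ are not in $F_t$. Hence
$$Z_t\le u_t=m_t+(B-N_t)^+.$$
All rates on the interval exceed $B/\ell$, so (3) gives $(B-\nu_t)^+\le B(1-\delta)^{t-t_0+1}$. By (2) and (6),
$$\sum_t\mathbb E\,Z_t\le\frac{2V}\delta+\frac B\delta+T'\sqrt B\le\frac{5B}{\delta^2}+\frac{6T'\sqrt B}\delta.$$

*Case (c).* Let $X$ be the number of members of the hospital's pool with priority above $\theta$, so that $Z_t=(X-B)^+$. Each of them belongs to $F_t$ or to $R_{t-1}\setminus F_{t-1}$. Therefore
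$$X-B\le N_t+u_{t-1}-B=N_t-N_{t-1}+v_{t-1}.$$
By (4),
$$Z_t\le|N_t-N_{t-1}|+m_{t-1}+(N_{t-1}-B)^+.$$
In this case $\nu_{t-1}\le B$. By (2) and (6),
$$\sum_t\mathbb E\,Z_t\le\frac{3V}\delta+T'\sqrt B\le\frac{6B}{\delta^2}+\frac{6T'\sqrt B}\delta.$$

There are at most $k$ intervals of each kind, and their lengths sum to $T$. ∎

### B.2. From mistakes to regret

Define the deterministic prices
$$\theta_t=\inf\{\theta\in[0,1]:\lambda_t\ell(\theta)\le B\}\quad(t\le T),\qquad\theta_{T+1}=1.$$
They are well defined because $\ell$ is nonincreasing and $\ell(1)=0$. The price $\theta_t$ is a nondecreasing function of $\lambda_t$. It therefore varies by at most $1$ on each monotone piece, and by at most $1$ at the end of each piece. Thus
$$\sum_{t=1}^T|\theta_{t+1}-\theta_t|\le2k.\tag{7}$$

Let $W(s,\theta)=A(s,\theta)^+$, with $W=0$ for a patient who has left. Let $w(\theta)=\mathbb E\,W(s_1,\theta)$. Writing $s'$ for the next state, the Bellman equation is
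$$A(s,\theta)=\mathbb E\big[y-\theta+W(s',\theta)\mid s\big].\tag{8}$$

Consider any policy, possibly that of a planner. Let $P_t$ be its pool and $Q_t\subseteq P_t$ the set it ventilates, both without dummies. Sums over these sets are evaluated at the patients' states in period $t$. Put
$$\Phi_t=\sum_{P_t}W(s,\theta_t),\qquad D_t=\sum_{Q_t}\big(W(s',\theta_{t+1})-W(s',\theta_t)\big),$$
$$\Gamma_t=\theta_t\big(B-|Q_t|\big)+\sum_{Q_t}A(s,\theta_t)^-+\sum_{P_t\setminus Q_t}A(s,\theta_t)^+\ \ge0.$$
Set $\Phi_{T+1}=0$ and $\lambda_{T+1}=0$. This is consistent with $W(\cdot,1)=0$.

The policy cannot foresee transitions, so (8) applies to every member of $Q_t$. We obtain
$$\mathbb E\sum_{Q_t}y=B\theta_t+\lambda_{t+1}w(\theta_{t+1})+\mathbb E\big[\Phi_t-\Phi_{t+1}-\Gamma_t+D_t\big].$$
Since $\mathbb E\,\Phi_1=\lambda_1w(\theta_1)$, summing over $t$ gives
$$J=\sum_{t=1}^T\big(B\theta_t+\lambda_tw(\theta_t)\big)-\sum_{t=1}^T\mathbb E\,\Gamma_t+\sum_{t=1}^T\mathbb E\,D_t.\tag{9}$$

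The first sum is the same for every policy. The function $W(s,\cdot)$ is nonincreasing and $(1/\delta)$-Lipschitz. Hence, for every policy, $D_t$ lies between $0$ and $(B/\delta)(\theta_t-\theta_{t+1})$. Apply (9) to a planner and to $g$, and use (7):
$$\mathrm{OPT}-J(g)\le\frac{2kB}\delta+\sum_{t=1}^T\mathbb E\,\Gamma_t,\tag{10}$$
where $\Gamma_t$ now refers to the guideline.

We have $A(s,\theta)^-\le(\theta-I(s))^+/\delta$ and $A(s,\theta)^+\le(I(s)-\theta)^+/\delta$. Each dummy has priority $0$. Therefore
$$\delta\,\Gamma_t\le\sum_{R_t}(\theta_t-g)^++\sum_{P_t\setminus Q_t}(g-\theta_t)^++\Delta_t,$$
where
$$\Delta_t=\sum_{Q_t}(g-I)^++\sum_{P_t\setminus Q_t}(I-g)^+.$$

For $\theta<\theta_t$ we have $\lambda_t\ell(\theta)>B$, and for $\theta>\theta_t$ we have $\lambda_t\ell(\theta)\le B$. The first two sums in the bound on $\delta\,\Gamma_t$ thus equal $\int_0^{\theta_t}Z_t(\theta)\,d\theta$ and $\int_{\theta_t}^1Z_t(\theta)\,d\theta$. Lemma 2 and (10) give
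$$\mathrm{OPT}-J(g)\le\frac{13\,kB}{\delta^3}+\frac{6\,T\sqrt B}{\delta^2}+\frac1\delta\sum_{t=1}^T\mathbb E\,\Delta_t.$$

The states in which a patient appears in the pool form an initial part of her record. Hence $\sum_t\mathbb E\,\Delta_t\le\Lambda\operatorname{err}(g)$, which proves (1). The $K$-class guideline satisfies $I\le g\le I+1/K$, so for it $\Delta_t\le B/K$. ∎

## Appendix C. Proof of Theorem 3

**A model with two types.** A *brief* patient needs one period and earns $4/5$. A *long* patient needs one or two periods, each with probability $1/2$, and earns $1$ on completion. The type is known on arrival. Assumption 1 holds for every $\delta\le1/2$.

Let $X_t$ and $Y_t$ be the numbers of brief and long arrivals in period $t$, with $Y_0=0$. Fix $\gamma\le B/4$. For odd $t<T$, define the events
$$\mathcal A_t=\{X_t\ge B,\ \ Y_{t-1}\le2\gamma,\ \ \gamma/2\le Y_t\le2\gamma\},$$
$$\mathcal H_t=\{X_{t+1}\ge B\},\qquad\mathcal L_t=\{X_{t+1}+Y_{t+1}\le B-2\gamma\}.$$

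Let $\pi$ be any online policy. We construct a planner who simulates $\pi$, using private coins for the transitions of patients whom only $\pi$ ventilates. The planner copies $\pi$, with two exceptions.

- On $\mathcal A_t\cap\mathcal H_t$, consider each long arrival of period $t$ that $\pi$ admits. The planner gives her ventilator to an unserved brief patient in period $t$, and again in period $t+1$ if $\pi$ retains her. There are enough brief patients in both periods. She is retained with probability at most $1/2$, so the expected gain is at least $\frac45-\frac12-\frac12\cdot\frac15=\frac15$.

- On $\mathcal A_t\cap\mathcal L_t$, the planner admits each long arrival of period $t$ that $\pi$ rejects, dropping a brief patient if necessary. This is feasible because $Y_{t-1}+Y_t\le B$. The whole pool fits in period $t+1$, so these patients complete their treatment. The gain is at least $1/5$ for each of them.

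Changes made for different odd $t$ concern disjoint pairs of periods. Suppose that $\mathbb P(\mathcal A_t)\ge c_0$. Suppose also that $\mathcal H_t$ and $\mathcal L_t$ are independent of the history through period $t$, and that each has probability at least $c_0$. Every long arrival is either admitted or rejected by $\pi$. The expected gain from the pair $(t,t+1)$ is therefore at least $c_0^2\gamma/10$.

**The term $T\sqrt B$.** Let brief and long patients arrive at constant rates $B$ and $\gamma=\sqrt B$. By the central limit theorem, the three probabilities have positive limits as $B\to\infty$. Summing over $\lfloor T/2\rfloor$ pairs gives regret $\Omega(T\sqrt B)$.

**The term $kB$.** In an *active* period, let the rates be $2B$ and $\gamma=B/4$. In other periods nobody arrives. Periods $1,3,\dots,2k-1$ are active. Periods $2,4,\dots,2k$ are active independently with probability $1/2$, and later periods are inactive. Every such curve has $k$ monotone pieces.

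For large $B$, the three probabilities are at least $1/3$ for each of the $k$ pairs. The regret averaged over the random curve is $\Omega(kB)$, so some curve has at least this regret.

**The term $TB/K$.** Now take types $0,\dots,K$. Type $j$ needs one period, earns $j/K$, and has frequency proportional to $a^{-2j}$, where $a$ is large. A guideline with $K$ classes must have $g(j)\ge g(j+1)$ for some $j<K$.

Choose a constant demand at which type $j+1$ arrives at rate $a$. Type $j$ then has rate $a^3$, and the types above $j+1$ have total rate at most $2/a$. As $a\to\infty$, the following hold in a given period with probability tending to one:

- at least $B$ patients of type $j+1$ arrive;
- no patient of a higher type arrives;
- the $B$ highest lottery numbers among types $j$ and $j+1$ all belong to type $j$.

On this event the guideline earns at most $Bj/K$. A planner who serves the highest types earns $B(j+1)/K$, and is never worse otherwise. For $a$ large enough, the regret is at least $TB/(2K)$, whatever the value of $j$.

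Guidelines are online policies, so the first two bounds also apply to $\mathrm{Reg}_K$. The largest of three terms is at least a third of their sum, which proves the theorem. ∎

## Appendix D. Proof of Theorem 4

Let $H=\lceil\log(2n/\alpha)/\delta\rceil$.

**Step 1: a uniform law for single records.** Let $\mathcal E$ be the class of events
$$\{L\ge j,\ \ y_j>z,\ \ s_{j_a}\in S_a\text{ for all }a\text{ with }j_a\le j\}.$$
Here $j\le H$, $z\in\mathbb R$, the $j_a$ are at most $r$ assessment ages, and each $S_a$ is a union of leaves of a tree with at most $M$ leaves.

On $2n$ records, a tree has at most $4^M$ shapes, $2^M$ leaf labelings and $(p(2n+1))^M$ distinct choices of splits. The number of traces of $\mathcal E$ on $2n$ records is thus at most
$$\Pi=(H+1)^{r+1}(2n+1)\big(8p(2n+1)\big)^{rM}.$$
The inequality of Vapnik and Chervonenkis (1971) states that, when $n\varepsilon^2\ge2$,
$$\mathbb P\Big(\sup_{E\in\mathcal E}|\hat\mu(E)-\mu(E)|>\varepsilon\Big)\le4\Pi e^{-n\varepsilon^2/8}.$$

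Take $\varepsilon=\sqrt{8\log(8\Pi/\alpha)/n}=O(\sqrt{rM\beta/n})$. Note also that $n(1-\delta)^H\le\alpha/2$. With probability at least $1-\alpha$, all these deviations are at most $\varepsilon$ and all $n$ records have length at most $H$. We fix such a sample for the rest of the proof.

**Step 2: the effect of one patient.** Fix $g$, $B$, $T$ and the arrival counts. Number the patients in order of arrival, and change their laws from $\mu$ to $\hat\mu$ one at a time in that order. Consider the step that changes patient $i$, who arrives in period $t_0$. Earlier patients have law $\hat\mu$, and later ones have law $\mu$.

Condition on the records of the other patients and on all lottery numbers. Let *hospital $j$* contain only the other patients. It has capacity $B-1$ in periods $t_0,\dots,t_0+j-1$ and capacity $B$ otherwise. Let $h(j)$ be its total benefit. If patient $i$ is ventilated for exactly $j$ periods, the others are treated exactly as in hospital $j$.

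Suppose that she has been ventilated for $j-1$ periods and has not left. She is ventilated again exactly when her rank exceeds the $B$-th highest rank in the pool of hospital $j-1$ in period $t_0+j-1$. This cutoff does not depend on her record.

Let $E_j$ be the set of records with which she is ventilated at age $j$. By Definition 2, $E_j$ is the event that $L\ge j$ and that each assessment up to age $j$ ends in a prescribed set of leaves. Hence $E_j$ and $E_j\cap\{y_j>z\}$ belong to $\mathcal E$ for $j\le H$. As a function of her record $\omega$, the total benefit is
$$h(0)+\sum_{j=1}^{T-t_0+1}\mathbf 1_{E_j}(\omega)\big(y_j+h(j)-h(j-1)\big).$$

Write $y_j=\int_0^1\mathbf 1\{y_j>z\}\,dz$. Changing her law changes the expected total benefit by at most
$$\sum_{j=1}^{T-t_0+1}\varepsilon_j\big(1+\mathbb E|h(j)-h(j-1)|\big),\tag{11}$$
where $\varepsilon_j=\varepsilon$ for $j\le H$ and $\varepsilon_j=(1-\delta)^{j-1}$ for $j>H$. The expectation is over the other patients. We have $\sum_j\varepsilon_j\le H\varepsilon+1/(n\delta)$.

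**Step 3: the effect dies out.** Hospitals $j$ and $j-1$ agree before period $t_1=t_0+j-1$. In that period they differ by one ventilator holder, possibly a dummy. Afterwards they have equal capacities. By Lemma 1 and induction, each hospital has at most one holder that the other lacks, in every later period. Their benefits therefore differ by at most $1$ per period.

From period $t_0+H$ on, all patients with law $\hat\mu$ have left, and the remaining ones satisfy Assumption 1. In each period from $\max(t_1,t_0+H)$ on, the differing holders therefore all leave with conditional probability at least $\delta^2$. When they do, the two pools coincide, and the hospitals agree from then on. Hence
$$\mathbb E|h(j)-h(j-1)|\le H+\delta^{-2}.$$

Substitute this in (11), sum over patients, and average over the arrival counts:
$$|\hat J(g)-J(g)|\le\Lambda\big(1+H+\delta^{-2}\big)\Big(H\varepsilon+\frac1{n\delta}\Big).$$
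Since $H=O(\beta/\delta)$, this is the stated bound. The event in Step 1 does not depend on $g$, $B$, $T$ or the demand curve, so the bound holds for all of them simultaneously. ∎
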